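\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\renewcommand{\vec}{\bm}
\newcommand\cT{\mathcal{T}}
\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\robs{\bm r_{\mathrm{obs}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Projection Approach to Proving Consistency of Adsorption-Isotherm Estimates in Preparative Liquid Chromatography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adsorption isotherms are commonly estimated by fitting a simulated chromatogram to a noisy record. Su, Yao, Li and Zhang support a Bayesian method of this kind by a three-part consistency theorem for a profile least squares estimator and for the posterior distribution. The usual route to such results passes through a covering of the parameter space. In this work, all three parts are derived from a single orthogonal projection of the noise, using a chi-square tail bound and the Cauchy--Schwarz inequality. For the chromatography model, the theorem is obtained under its original assumptions. For an arbitrary signal function, a counterexample shows that these assumptions are insufficient, and we prove the theorem under one additional condition that is weaker than continuity.
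\end{abstract}

\section{Introduction}

In liquid chromatography, the components of a mixture are separated because a packed column retains them to different degrees. The retention is governed by the \emph{adsorption isotherm}, whose parameters can be inferred from the concentration recorded at the outlet. \citet{Su} treat this inverse problem as a nonlinear regression with Gaussian noise. They split the parameter into two blocks, sample the first, and restore the second by least squares. Their Theorem 3.1 states that the restored block converges uniformly, that the posterior concentrates near the graph of its limit, and that the posterior is consistent when the parameter is identified. The goal of this paper is a short and self-contained proof of that theorem.

The one real difficulty is to show that the noise becomes orthogonal to all candidate signals at once. The standard tools fall into two groups. The first works in the parameter space. \citet{Jennrich} proves a strong law at each parameter, extends the estimate to a neighborhood and extracts a finite subcover, while \citet{Wu} uses a strong law in a space of continuous functions. The second group bounds the metric entropy of the signals and applies empirical process theory \citep{vdG,vdGW}. We use instead the fact that chromatograms lie close to a common subspace of small dimension, which carries only a small part of the noise. This reduces the uniform estimate to one inequality. It requires no covering of the parameter space, no strong law for weighted sums, and no continuity of the signal in the parameter.

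The scope of the theorem needs some care. Its assumptions constrain only the distance from each candidate signal to the true one. If the signal is allowed to be an arbitrary function satisfying them, then all three conclusions can fail, so no proof exists in that generality. We therefore isolate one further condition, A.0, which holds for every continuous signal function. Continuity is the setting that \citet{Su} indicate when discussing their assumptions. We also verify A.0 for their chromatography system, so nothing is added to their hypotheses for that model. Our comments refer to the main text of their arXiv version. Their proof is in a supplement that was not available to us, and the comparison of methods above is with the standard arguments.

The ingredients of our proof have precedents. Splitting a Gaussian vector along an approximating subspace is a known way to bound Gaussian width by Kolmogorov width. \citet{Wei} use it for least squares over ellipses, and \citet{Demaret} use noise projections for penalized estimators. Our contribution is to apply it to this theorem in place of the covering argument. The final steps are classical: the comparison of minimizers is as in \citet{Jennrich}, and the ratio bound for the posterior follows \citet{Schwartz} and \citet[Theorem 2]{Miller}. Both are proved here in full. The counterexample adapts the idea of oscillating models that track the data, for which we refer to \citet{BSW} and \citet{BFW}.

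Section 2 sets out the model, the original assumptions and the counterexample. Section 3 contains the theorem and its complete proof. In Section 4 the condition A.0 is checked for the forward models, and Section 5 concludes. Two auxiliary proofs, neither of which is used in Section 3, are given in the supplementary material at the end.

\section{Modeling of the recorded signal}

In this section, we recall the forward model and the statistical setting of \citet{Su}, and then explain what their assumptions leave uncontrolled.

\subsection{Mathematical background}

The concentrations $C=(C_1,C_2)^\top$ in a column of length $\ell$ satisfy
\begin{equation}\label{eq:pde}
\begin{cases}
\partial_t\{C+Fq(\vec\xi,C)\}+uC_x=D_aC_{xx}, & 0<x<\ell,\ 0<t\le T,\\
uC(0,t)-D_aC_x(0,t)=uC^{\mathrm{in}}(t),\quad C_x(\ell,t)=0, & 0<t\le T,\\
C(x,0)=C^{\mathrm{init}}(x), & 0\le x\le\ell.
\end{cases}
\end{equation}
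The constants $F,u,D_a>0$ and the profiles $C^{\mathrm{in}},C^{\mathrm{init}}$ are known. The bi-Langmuir isotherm is
\[
q_i(\vec\xi,c)=\sum_{s\in\{I,II\}}\frac{a_{s,i}\,c_i}{N_s},\qquad N_s=1+b_{s,1}c_1+b_{s,2}c_2,
\]
and $\vec\xi$ collects the eight nonnegative coefficients $a_{s,i},b_{s,i}$. The clean signal is
\begin{equation}\label{eq:signal}
R(\vec\xi,t)=C_1(\ell,t)+C_2(\ell,t).
\end{equation}
This definition presupposes that \eqref{eq:pde} has a solution for each admissible $\vec\xi$. \citet{Su} do not name a solution class. We take a solution to be componentwise nonnegative and to lie in the usual strong class
\[
W=H^1(0,T;L^2(0,\ell))\cap L^2(0,T;H^2(0,\ell)),
\]
which is also the class used by \citet{Rojo}.

\subsection{A statistical model}

From now on $R$ may be any function on $\vec\Xi\times\cT$, where $\vec\Xi\subset\bR^D$ and $\cT\subseteq[0,T]$ has Lebesgue measure $|\cT|>0$. All functions are Borel measurable. For each $n$, the signal is recorded at distinct nonrandom times $t_1,\dots,t_n\in\cT$, which may change with $n$. With $\vec R(\vec\xi)=(R(\vec\xi,t_i))_{i\le n}$ and $\vec\epsilon=(\epsilon(t_i))_{i\le n}$, the observation is $\robs=\vec R(\vec\xi^*)+\vec\epsilon$. We write
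\[
\vec d_{\vec\xi}=\vec R(\vec\xi)-\vec R(\vec\xi^*),\qquad
\langle \vec v,\vec w\rangle_n=\frac{|\cT|}{n}\sum_{i=1}^n v_iw_i,\qquad
L_R(\vec\xi)=\int_{\cT}[R(\vec\xi,t)-R(\vec\xi^*,t)]^2\,dt,
\]
and $\|\cdot\|_n$ is the norm of this inner product.

The parameter is split as $\vec\xi=g(\vec\eta,\vec\nu)$ with $(\vec\eta,\vec\nu)\in\vec\Theta$, and $\vec\Theta_{\vec\eta}$ denotes the range of $\vec\eta$. For each $\vec\eta$, the estimator $\hat{\vec\nu}(\vec\eta)$ is any minimizer of $\|\vec R(g(\vec\eta,\vec\nu))-\robs\|_2$ over the admissible $\vec\nu$. Given a value $\sigma_\epsilon^2>0$ of the variance parameter, the posterior of \citet{Su} is
\begin{equation}\label{eq:post}
\Pi_n(d\vec\xi)\propto\exp\{-\lambda\|\vec R(\vec\xi)-\robs\|_2^2\}\,d\vec\xi\quad\text{on }\vec\Xi,
\qquad \lambda=\gamma+\frac1{2\sigma_\epsilon^2},
\end{equation}
where $\gamma\ge0$ is a tuning constant of their prior. Their assumptions are as follows, with $a_j,c_j,\kappa_j$ denoting positive constants.

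\begin{itemize}
\item[(A.1)] The sets $\vec\Theta$ and $\cT$ are compact, $g$ is a continuous bijection of $\vec\Theta$ onto $\vec\Xi$, and $\vec\xi^*$ lies in the interior of $\vec\Xi$. The errors $\epsilon(t)$ are independent $N(0,\sigma_*^2)$ variables.
\item[(A.2)] $\sup_{\vec\xi\in\vec\Xi}\big|\|\vec d_{\vec\xi}\|_n^2-L_R(\vec\xi)\big|\to0$ as $n\to\infty$.
\item[(A.3)] For some function $h$ with graph in $\vec\Theta$, and all $(\vec\eta,\vec\nu)\in\vec\Theta$,
\[
L_R(g(\vec\eta,\vec\nu))-L_R(g(\vec\eta,h(\vec\eta)))\ge\min\big(a_1\|\vec\nu-h(\vec\eta)\|_2^{\kappa_1},c_1\big).
\]
\item[(A.4)] $L_R(\vec\xi)\le a_2\|\vec\xi-\vec\xi^*\|_2^{\kappa_2}$ for all $\vec\xi\in\vec\Xi$ with $\|\vec\xi-\vec\xi^*\|_2\le c_2$.
\item[(A.5)] $L_R(\vec\xi)\ge\min\big(a_3\|\vec\xi-\vec\xi^*\|_2^{\kappa_3},c_3\big)$ for all $\vec\xi\in\vec\Xi$.
\end{itemize}

\subsection{Difficulties with an arbitrary signal}

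Assumptions A.1--A.5 are unaffected if the sign of $R(\vec\xi,t)-R(\vec\xi^*,t)$ is changed in any measurable way. They therefore admit a family of wrong signals that can reproduce every sign pattern of the noise.

\begin{proposition}\label{prop:counter}
For any choice of recording times in $\cT=[0,1]$, there is a model with bounded $R$ and scalar $\eta,\nu$ that satisfies A.1--A.5 with $\vec\xi^*=0$, $g$ the identity and $h=0$, and has the following properties almost surely. For all large $n$ we have $\hat\nu(\eta)\ge1$ for every $\eta$, and $\Pi_n(\nu\ge1)\to1$ whenever $\lambda>\log2$.
\end{proposition}

The inequality $\lambda>\log 2$ holds for every $\gamma\ge0$ if $\sigma_\epsilon^2\le1/2$. For the values $\gamma=8$ and $\gamma=10$ used by \citet{Su}, it holds for every $\sigma_\epsilon^2$. Thus any proof of their theorem has to use some further property of $R$. The construction is given in Section S1.

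\section{Methodology}

In this section, we first identify the property of $R$ that we use and state the theorem. The proof follows, and two variants are then read off from it.

\subsection{Strategy of projection}

The property is that the sampled signals lie close to a subspace of dimension $o(n)$.
\begin{itemize}
\item[(A.0)] The function $L_R$ is bounded, and there are nonrandom orthogonal projections $P_n$ of $\bR^n$, of rank $o(n)$, such that $\sup_{\vec\xi\in\vec\Xi}\|\vec d_{\vec\xi}-P_n\vec d_{\vec\xi}\|_n\to0$.
\end{itemize}

\emph{Every continuous $R$ on the compact set $\vec\Xi\times\cT$ satisfies A.0, whatever the recording times.} To see this, cut $[0,T]$ into $\lceil\sqrt n\,\rceil$ equal bins, and let $P_n$ replace each coordinate by the average over its bin. This is an orthogonal projection of rank at most $\lceil\sqrt n\,\rceil$. Since $R$ is bounded and uniformly continuous, $L_R$ is bounded and the coordinates of $\vec d_{\vec\xi}-P_n\vec d_{\vec\xi}$ tend to zero uniformly. The same argument works if the curves $R(\vec\xi,\cdot)$ are merely uniformly bounded and equicontinuous in time.

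\begin{theorem}\label{thm:main}
Let A.1 and A.2 hold, and let $R$ be continuous or, more generally, satisfy A.0. Then, almost surely, the following limits hold as $n\to\infty$, for all $\varepsilon>0$ and all $\sigma_\epsilon^2>0$.
\begin{itemize}
\item[(i)] Under A.3, $\ \sup_{\vec\eta\in\vec\Theta_{\vec\eta}}\|\hat{\vec\nu}(\vec\eta)-h(\vec\eta)\|_2^2\to0$.
\item[(ii)] Under A.3 and A.4, $\ \Pi_n(\|\vec\nu-h(\vec\eta)\|_2>\varepsilon)\to0$, where $(\vec\eta,\vec\nu)=g^{-1}(\vec\xi)$.
\item[(iii)] Under A.4 and A.5, $\ \Pi_n(\|\vec\xi-\vec\xi^*\|_2>\varepsilon)\to0$.
\end{itemize}
\end{theorem}

These are the three conclusions of Theorem 3.1 in \citet{Su}, each under the same subset of A.1--A.5 as there. Part (i) justifies the least squares restoration of $\vec\nu$, Part (ii) places the posterior near the graph of $h$, and Part (iii) is posterior consistency.

\subsection{Main proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
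\emph{The noise.} If $X\sim\chi^2_k$, then $\bE e^{X/4}=2^{k/2}\le e^{k/2}$, so $\bP(X>2k+8\log n)\le n^{-2}$ by Markov's inequality. Apply this to $\|P_n\vec\epsilon\|_2^2/\sigma_*^2$, where $k=o(n)$, and to $\|\vec\epsilon\|_2^2/\sigma_*^2$, where $k=n$. By the Borel--Cantelli lemma, almost surely
\[
\|P_n\vec\epsilon\|_n\to0\qquad\text{and}\qquad\|\vec\epsilon\|_n=O(1).
\]
The rest of the proof is deterministic. By A.2 and the boundedness of $L_R$, we have $\sup_{\vec\xi}\|\vec d_{\vec\xi}\|_n=O(1)$. Hence, by the Cauchy--Schwarz inequality and A.0,
\begin{equation}\label{eq:key}
|\langle\vec\epsilon,\vec d_{\vec\xi}\rangle_n|
\le\|P_n\vec\epsilon\|_n\,\|\vec d_{\vec\xi}\|_n+\|\vec\epsilon\|_n\,\|\vec d_{\vec\xi}-P_n\vec d_{\vec\xi}\|_n\longrightarrow0
\quad\text{uniformly in }\vec\xi.
\end{equation}
Put $Q_n(\vec\xi)=\|\vec R(\vec\xi)-\robs\|_n^2-\|\vec\epsilon\|_n^2=\|\vec d_{\vec\xi}\|_n^2-2\langle\vec\epsilon,\vec d_{\vec\xi}\rangle_n$. Then \eqref{eq:key} and A.2 give
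\[
\Delta_n:=\sup_{\vec\Xi}|Q_n-L_R|\to0.
\]

\emph{Part (i).} Since $Q_n(g(\vec\eta,\hat{\vec\nu}(\vec\eta)))\le Q_n(g(\vec\eta,h(\vec\eta)))$, Assumption A.3 yields
\[
\min\big(a_1\|\hat{\vec\nu}(\vec\eta)-h(\vec\eta)\|_2^{\kappa_1},c_1\big)\le2\Delta_n\qquad\text{for every }\vec\eta.
\]
The right side does not depend on $\vec\eta$ and tends to zero, which proves (i).

\emph{Parts (ii) and (iii).} By A.3 with $L_R\ge0$, or by A.5, respectively, the event in question lies in $\{L_R\ge c\}$ for some $c>0$. Fix $b\in(0,c)$. By A.1 and A.4, the set $\{L_R\le b\}$ contains a ball around $\vec\xi^*$. The density of $\Pi_n$ is proportional to $\exp(-\lambda nQ_n/|\cT|)$, so
\begin{equation}\label{eq:ratio}
\Pi_n(L_R\ge c)\le\frac{\Pi_n(L_R\ge c)}{\Pi_n(L_R\le b)}
\le\frac{\vol(\vec\Xi)}{\vol\{L_R\le b\}}\exp\Big\{-\frac{\lambda n}{|\cT|}(c-b-2\Delta_n)\Big\}\longrightarrow0.
\end{equation}
This proves both parts.
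\end{proof}

\subsection{Other forms of conditioning}

\citet{Su} define the measure in Part (ii) as the posterior of $\vec\xi$, as we have done. They also attach the words ``for every $\vec\eta$'', which may suggest conditioning on $\vec\eta$. For continuous $R$, that version follows from the same estimate. Fix $\vec\eta$, and write the conditional posterior of $\vec\nu$ as a multiple of $\exp(-\lambda nQ_n/|\cT|)\,\mu(d\vec\nu)$, where $\mu$ is a finite base measure. Suppose that $h(\vec\eta)$ lies in the support of $\mu$, which is clearly necessary. Put $m=L_R(g(\vec\eta,h(\vec\eta)))$ and $c=m+\min(a_1\varepsilon^{\kappa_1},c_1)$, and take $b\in(m,c)$. By continuity, $\mu\{L_R\le b\}>0$. By A.3, the event $\|\vec\nu-h(\vec\eta)\|_2>\varepsilon$ lies in $\{L_R\ge c\}$. Thus \eqref{eq:ratio} applies with $\mu$ in place of volume.

If $\gamma>0$, the convergence in \eqref{eq:ratio} is uniform in $\sigma_\epsilon^2$, because $\lambda\ge\gamma$. Parts (ii) and (iii) then also hold with $\sigma_\epsilon^2$ integrated out.

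\section{Application to the forward models}

In this section, we check A.0 for the three kinds of signal considered by \citet{Su}. In each case below, Theorem \ref{thm:main} gives their conclusions under their own assumptions.

\subsection{Case 1: mixture signals}

Their Gaussian-mixture signals are continuous on $(0,\infty)^D\times\bR$. Their Gamma-mixture signal is continuous for $t\ge0$ when the scales are positive and the shapes exceed one; the true shapes in their example are $4$ and $2$. Hence A.0 holds on every compact parameter set in these ranges.

\subsection{Case 2: a numerical solver}

Suppose that a solver returns values at $m$ fixed time nodes, bounded uniformly over $\vec\Xi$, and that $R(\vec\xi,\cdot)$ interpolates them linearly. Every $\vec d_{\vec\xi}$ then lies in the span of the $m$ sampled hat functions, and the projection onto this span satisfies A.0 with zero error. The output of the solver may be discontinuous in $\vec\xi$.

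\subsection{Case 3: the chromatography system}

For the exact solution, continuity follows from the equations.

\begin{proposition}\label{prop:pde}
Let $\vec\Xi\subset[0,\infty)^8$ be a set of parameters for which the signal \eqref{eq:signal} is defined, in the sense of Section 2.1. Then $R$ is continuous on $\vec\Xi\times[0,T]$. In particular, A.1 implies A.0 for this model.
\end{proposition}

The proof is an energy estimate of a standard type, written out in Section S2. It allows a discontinuous injection profile, and it includes the case in which some coefficients are held fixed.

\section{Conclusion}

The consistency theorem of \citet{Su} follows from the projection inequality \eqref{eq:key}. Only two chi-square variables have to be controlled for each $n$, whatever the dimension of the parameter.

The result has two limitations. First, for an arbitrary signal function we assume A.0. Proposition \ref{prop:counter} shows that it cannot simply be deleted, but we do not claim that it is necessary. Second, as in the original theorem, the existence of the forward solution and the identification conditions A.3 and A.5 are taken as given. The latter need care in applications, since exchanging the two adsorption sites leaves the signal unchanged.

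\section*{Supplementary material}

\subsection*{S1. Proof of Proposition \ref{prop:counter}}

Take $\vec\Theta=\vec\Xi=[-\frac12,\frac12]\times[-1,2]$, $\vec\xi=(\eta,\nu)$, $\vec\xi^*=0$ and $\sigma_*^2=2\pi$, so that $\bE|\epsilon(t)|=2$. List the recording times of all the designs, without repetition, as $\tau_1,\tau_2,\dots$. Set $s(\nu,\tau_j)=(-1)^{\lfloor2^j\nu\rfloor}$ for $\nu\ge1$, and $s(\nu,t)=1$ in all other cases. Define
\[
R(\vec\xi,t)=\alpha(\vec\xi)\,s(\nu,t),\qquad \alpha(\vec\xi)=\min(\|\vec\xi\|_2,1).
\]
Then $\|\vec d_{\vec\xi}\|_n^2=L_R(\vec\xi)=\min(\|\vec\xi\|_2^2,1)$, so A.1, A.2, A.4 and A.5 hold. Assumption A.3 holds with $h=0$, because
\[
L_R(\eta,\nu)-L_R(\eta,0)=\min(\nu^2,1-\eta^2)\ge\min(\nu^2,3/4).
\]

The averages $\bar\epsilon_n=n^{-1}\sum_i\epsilon(t_i)$ and $m_n=n^{-1}\sum_i|\epsilon(t_i)|$ have fourth central moments $O(n^{-2})$. By Markov's inequality and the Borel--Cantelli lemma, they converge almost surely to $0$ and $2$. Let $Q_n$ be as in Section 3.2, and take $n$ so large that $|\bar\epsilon_n|\le1$ and $m_n\ge3/2$. On the set $\{\nu<1\}$, which has area $2$,
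\[
Q_n=\alpha^2-2\alpha\bar\epsilon_n\ge-\bar\epsilon_n^{\,2}\ge-1.
\]
The binary digits of a uniform point of $[1,2]$ are independent and fair. Hence the set $B_n$ of those $\nu\in[1,2]$ with $s(\nu,t_i)=\operatorname{sign}\epsilon(t_i)$ for all $i\le n$ has length $2^{-n}$. For $\nu\in B_n$ and every $\eta$,
\[
Q_n=1-2m_n\le-2.
\]
Since $Q_n$ takes finitely many values on $\{\nu\ge1\}$, a minimizer $\hat\nu(\eta)$ exists, and every minimizer is at least $1$. Finally, if $\lambda>\log2$, then
\[
\Pi_n(\nu<1)\le\frac{2e^{\lambda n}}{2^{-n}e^{2\lambda n}}=2\,(2e^{-\lambda})^n\longrightarrow0.
\]
This completes the proof. \qed

\subsection*{S2. Proof of Proposition \ref{prop:pde}}

We use the continuous embedding $W\subset C([0,T];H^1(0,\ell))$ \citep[Chapter 1, Theorem 3.1]{LM}. In particular, solutions are continuous on $[0,\ell]\times[0,T]$. Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the norm of $L^2(0,\ell)$.

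\emph{Parabolicity.} For $c\in[0,\infty)^2$, let $J(\vec\xi,c)=I+F\,\partial q/\partial c$. (For the single-site isotherm, this structure is studied by \citealp{Donat}.) With $p_1=F\sum_sa_{s,1}b_{s,2}/N_s^2$ and $p_2=F\sum_sa_{s,2}b_{s,1}/N_s^2$, differentiation gives
\[
J_{11}\ge1+p_1c_2,\qquad J_{22}\ge1+p_2c_1,\qquad J_{12}=-p_1c_1,\qquad J_{21}=-p_2c_2.
\]
Thus $\tr J\ge2$ and $\det J\ge1$. The inverse $A=J^{-1}$ is Lipschitz on bounded sets of nonnegative $(\vec\xi,c)$, and the equation reads $C_t=A(\vec\xi,C)(D_aC_{xx}-uC_x)$. The symmetric matrix $M=J^\top J+(\det J)I$ satisfies $M\ge I$ and
\[
v^\top MAv=v^\top(J+\adj J)v=(\tr J)|v|^2\ge2|v|^2.
\]
Fix $\vec\xi^0\in\vec\Xi$ with solution $C^0$. Approximate $M(\vec\xi^0,C^0(x,t))$ uniformly by a symmetric matrix $S(x,t)$ with polynomial entries. If the approximation is close enough and $\rho>0$ is small enough, then $S\ge I/2$ and
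\begin{equation}\label{eq:coercive}
v^\top S(x,t)A(\vec\xi,c)\,v\ge|v|^2
\end{equation}
for all $v\in\bR^2$ and all nonnegative $(\vec\xi,c)$ with $|\vec\xi-\vec\xi^0|\le\rho$ and $|c-C^0(x,t)|\le\rho$.

\emph{The difference of two solutions.} Let $C$ be a solution for $\vec\xi\in\vec\Xi$, where $\delta=|\vec\xi-\vec\xi^0|\le\rho$. Let $\tau\in(0,T]$ be the largest time such that $|C-C^0|\le\rho$ on $[0,\ell]\times[0,\tau]$. Below, $K$ denotes constants that do not depend on $\vec\xi$, $C$ or $\tau$. Write
\[
C-C^0=\varphi y,\qquad \varphi(x)=\exp\Big\{\frac{u}{D_a}\Big(x-\frac{x^2}{2\ell}\Big)\Big\}.
\]
Then $y=0$ at $t=0$. Since $D_a\varphi'(0)=u\varphi(0)$ and $\varphi'(\ell)=0$, the boundary conditions become $y_x=0$ at both ends. Put $f=D_aC^0_{xx}-uC^0_x$, which is square integrable on the rectangle. Subtracting the two equations gives, for $t\le\tau$,
\begin{equation}\label{eq:y}
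y_t=D_aA(\vec\xi,C)\,y_{xx}+G,\qquad |G|\le K\big\{|y|+|y_x|+(\delta+|y|)|f|\big\}.
\end{equation}

\emph{The energy estimate.} Let $E(t)=\int_0^\ell(|y|^2+y_x^\top Sy_x)\,dx$. In one space dimension $\sup_x|y|^2\le KE$, and therefore $\|G\|^2\le K(1+\|f\|^2)(E+\delta^2)$. The function $E$ is absolutely continuous, with
\[
E'=\int_0^\ell\big\{2y^\top y_t-2(Sy_x)_x^\top y_t+y_x^\top S_ty_x\big\}\,dx.
\]
Indeed, the time-integrated identity holds, by integration by parts, for the partial sums of the cosine series of $y$ in $x$. These sums converge to $y$ in $W$ because $y_x$ vanishes at both ends. Substituting \eqref{eq:y}, and using \eqref{eq:coercive} and then Young's inequality, we obtain for almost every $t\le\tau$
\begin{align*}
E'&\le-2D_a\|y_{xx}\|^2+K\|y_{xx}\|\,(E^{1/2}+\|G\|)+K(E+\|G\|^2)\\
&\le K(1+\|f\|^2)(E+\delta^2).
\end{align*}
As $E(0)=0$ and $\int_0^T\|f\|^2dt<\infty$, Gr\"onwall's inequality gives $E\le K\delta^2$. Hence $|C-C^0|\le K\delta$ up to time $\tau$. If $K\delta<\rho$, continuity and the maximality of $\tau$ force $\tau=T$. The case $\delta=0$ shows that the solution is unique, and for all $\vec\xi\in\vec\Xi$ near $\vec\xi^0$,
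\[
\sup_{0\le t\le T}|R(\vec\xi,t)-R(\vec\xi^0,t)|\le K|\vec\xi-\vec\xi^0|.
\]
Since $R(\vec\xi^0,\cdot)$ is continuous and $\vec\xi^0$ is arbitrary, $R$ is jointly continuous. \qed

\end{document}
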